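# On honest credible intervals for linear functionals of polished tail parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse Gaussian white noise model, Szabó built credible intervals for linear functionals of self-similar parameters by lowering the marginal likelihood estimator of the regularity by $1/2$. We ask what should replace this correction under the weaker polished tail condition, which suffices for credible $\ell_2$-balls. We determine the length of the shortest honest interval, parameter by parameter and up to a constant factor. In general it exceeds the minimax rate by a power of $n$, and the polished tail constant enters the exponent. Among intervals whose length is a decreasing function of the likelihood estimator, the best rate comes from an explicit affine correction. This correction loses a further power of $n$, which is recovered by combining the shift by $1/2$ with a simple stopping rule. We also find the optimal width of confidence bands, including its logarithmic factor.

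## 1 Introduction

A confidence set is called honest over a class of parameters if its coverage is guaranteed uniformly over that class. Honest intervals for a linear functional cannot adapt to unknown regularity over the usual smoothness classes [3, 10]. Adaptive uncertainty quantification therefore needs an assumption that links the frequencies hidden by the noise to those visible in the data.

Two such assumptions are common. Self-similarity [2, 6, 12] prescribes the order of the signal at every frequency. The polished tail condition of Szabó, van der Vaart and van Zanten [17] only requires each block of frequencies to carry a fixed share of the remaining energy. Under this weaker condition, inflated empirical Bayes $\ell_2$-balls are honest and rate adaptive, and the size of the share affects only constants [17].

Less is known for functionals and bands. The best Gaussian prior for a linear functional is half a derivative rougher than the truth [9]. Following a suggestion in [8], Szabó [16] subtracted $1/2$ from the marginal likelihood estimator $\hat\alpha_n$ and studied the resulting intervals under self-similarity. Ghosal [5] discussed credible bands under polished tails heuristically. Sniekers and van der Vaart showed that polished tails give coverage at most design points in regression [14], and described functions for which credible bands succeed or fail [15]. Armstrong [1] proved that a Hölder-type self-similarity constant costs a constant factor in the width of a band.

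We ask how far $\hat\alpha_n$ must be lowered if the truth is only known to have a polished tail, and whether lowering it is the best one can do. The condition guarantees a certain rate of decay $b$ of the tail. In an inverse problem of degree $p$, the answer to the first question is

$$\hat\alpha_n-\frac12\cdot\frac{1+2\hat\alpha_n+2p}{1+2b+2p}.$$

The answer to the second is negative. We construct a shorter interval and show that no honest interval improves its order at any parameter that satisfies the polished tail condition with a strictly better constant. Even this interval misses the minimax rate by a power of $n$.

The reason is easiest to describe for $p=0$. The energy beyond frequency $N$ matters for a functional until it has dropped to $1/n$. A chi-square test detects it only down to $\sqrt N/n$, and the marginal likelihood responds to it only down to $N/n$. The rest of the way must be covered by extrapolation. Self-similarity allows extrapolation at the true rate of decay, whereas a polished tail allows it only at the rate $b$.

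The gap between likelihood and chi-square methods was observed for $\ell_2$-balls in [11, 18], and [11] also enlarges an estimated cut-off by a power. Our lower bounds use the reduction to testing of [10, 13] and a variant of Ingster's random signs [7]. Benchmarks for individual parameters follow Cai, Low and Xia [4]. Our analysis of $\hat\alpha_n$ follows [8, 17], but we prove everything we need.

Section 2 gives the setting and the results, and Section 3 an example. Sections 4–8 contain the proofs. Three lemmas are collected in the Appendix.

## 2 Main results

We observe

$$X_i=\kappa_i\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\dots,$$

where the $Z_i$ are independent standard normal variables and $C^{-1}i^{-p}\le\kappa_i\le Ci^{-p}$ for some $p\ge0$. Write $T_\theta(N)=\sum_{i\ge N}\theta_i^2$, let $\|\cdot\|$ be the $\ell_2$-norm, and let $\Theta^\beta(M)=\{\theta:\sup_i i^{1+2\beta}\theta_i^2\le M\}$.

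Fix integers $\rho,N_0\ge2$ and a number $L_0>1$. The *polished tail* class $\Theta_{pt}(L_0)$ consists of the $\theta\in\ell_2$ with

$$T_\theta(N)\le L_0\sum_{i=N}^{\rho N}\theta_i^2\qquad\text{for all }N\ge N_0.\tag{1}$$

Define $b>0$ by $\rho^{-2b}=1-1/L_0$. Then (1) says that $T_\theta(\rho N+1)\le\rho^{-2b}T_\theta(N)$. Equality holds for the positive sequence $e$ given by

$$e_i^2=(i+\sigma)^{-2b}-(i+1+\sigma)^{-2b}\asymp i^{-1-2b},\qquad\sigma=1/(\rho-1).\tag{2}$$

We call $\theta$ *self-similar of regularity $\beta$* if, for some $M,c_0>0$, we have $\theta\in\Theta^\beta(M)$ and $\sum_{i=N}^{\rho N}\theta_i^2\ge c_0MN^{-2\beta}$ for all $N\ge N_0$. Replacing $b$ in (2) by any $\beta>b$ gives such a sequence, and it lies in $\Theta_{pt}(L_1)$ for some $L_1<L_0$.

### 2.1 Linear functionals

We consider $L\theta=\sum_il_i\theta_i$, where

$$|l_i|\le Ri^{-1/2-q}\quad(i\ge1),\qquad\sum_{N\le i<2N}l_i^2\ge R^{-2}N^{-2q}\quad(N\ge j_0).\tag{3}$$

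This covers the self-similar functionals of [16]. Let $\varphi_1=1$, $\varphi_{2j}(t)=\sqrt2\cos(2\pi jt)$ and $\varphi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$. All point evaluations $\theta(t)=\sum_i\theta_i\varphi_i(t)$ satisfy (3) with $q=-1/2$, $R=\sqrt2$ and $j_0=4$.

We assume $-b<q<p$. The first inequality makes $L$ well defined on $\Theta_{pt}(L_0)$, and the second is the irregular case treated in [16]. We abbreviate

$$d=p-q,\qquad\lambda=2b+2p,\qquad\text{so that }0<d<\lambda/2.$$

The optimal length at $\theta$ will turn out to be of order $\Gamma_n(\theta)$, where

$$k_n(\theta)=\min\{k\ge N_0:T_\theta(k)\le k^{1/2+2p}/n\},\qquad\Gamma_n(\theta)=n^{-1/2}k_n(\theta)^{d(1+1/(2\lambda))}.$$

For $\beta\ge b$ and $x\ge0$ we also define the rates

$$\mathcal R_n(\beta,x)=n^{-\frac12+\frac{p-q}{2b+2p}\cdot\frac{x+2b+2p}{x+2\beta+2p}}.$$

If $\beta>b$, the exponent is strictly increasing in $x$. The value $x=0$ gives the minimax rate $n^{-(\beta+q)/(2\beta+2p)}$. On $\Theta^\beta(M)$ we have $k_n(\theta)=O(n^{1/(1/2+2\beta+2p)})$, and hence $\Gamma_n(\theta)=O(\mathcal R_n(\beta,1/2))$. Both orders are exact for self-similar $\theta$.

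### 2.2 Bayesian approach

Put $w_i=w_i(\alpha)=n\kappa_i^2i^{-1-2\alpha}$. Under the prior $\Pi_\alpha=\bigotimes_iN(0,i^{-1-2\alpha})$, the posterior of $L\theta$ is normal with mean and variance

$$\widehat{L\theta}_\alpha=\sum_i\frac{w_i}{1+w_i}\frac{l_iX_i}{\kappa_i},\qquad s_n^2(\alpha)=\sum_i\frac{w_i}{1+w_i}\frac{l_i^2}{n\kappa_i^2},$$

provided that $1+2\alpha+2q>0$. The inflated credible interval is

$$\hat C_n(\alpha,D)=\big[\widehat{L\theta}_\alpha-Ds_n(\alpha),\ \widehat{L\theta}_\alpha+Ds_n(\alpha)\big],$$

where the normal quantile is absorbed in $D$. If $1+2\alpha+2q\le0$, we take it to be $\mathbb R$.

Let $\hat\alpha_n$ maximize the marginal log-likelihood

$$\ell_n(\alpha)=-\frac12\sum_i\Big(\log(1+w_i)-\frac{w_i}{1+w_i}nX_i^2\Big)$$

over $[A_0,A]$, where $0<A_0<b<A$. In [16] the lower endpoint is $0$. We take it positive, but arbitrarily small, so that the series converges absolutely.

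### 2.3 Negative results

The first theorem applies to all intervals, Bayesian or not. We write $|\hat C|$ for the length of $\hat C$.

**Theorem 1.** *Let $1\le L_1<L_0$ and $\varepsilon>0$. There are $c,k_0>0$ such that for every $n$, every $\theta\in\Theta_{pt}(L_1)$ with $k_n(\theta)\ge k_0$, and every random interval $\hat C$,*

$$P_\theta\big(|\hat C|\ge c\,\Gamma_n(\theta)\big)\ \ge\ \inf_{\theta'\in\Theta_{pt}(L_0),\ \|\theta'\|\le2\|\theta\|}P_{\theta'}(L\theta'\in\hat C)-\varepsilon.$$

If $\theta$ has infinitely many nonzero coordinates, then $k_n(\theta)\to\infty$, so the theorem applies for all large $n$. In particular, honest intervals cannot attain the minimax rate at any regularity $\beta>b$.

More is lost if the length is determined by $\hat\alpha_n$.

**Theorem 2.** *Let $\hat C_n$ be intervals with arbitrary data-dependent centres and with lengths $\psi_n(\hat\alpha_n)$, where the functions $\psi_n:[A_0,A]\to[0,\infty]$ are non-increasing. Suppose that*

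$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_{pt}(L_0),\ \|\theta\|\le1}P_\theta(L\theta\in\hat C_n)>0.$$

*Then for every $\theta\in\Theta_{pt}(L_0)$ that is self-similar of regularity $\beta\in(b,A)$, there is $c>0$ such that $P_\theta(|\hat C_n|\ge c\,\mathcal R_n(\beta,1))\to1$.*

This covers $\hat C_n(g_n(\hat\alpha_n),D_n)$ for all non-decreasing corrections $g_n$ and all deterministic factors $D_n$. For example, the shift by $1/2$ is not honest over polished tails, even after inflation by a power of $\log n$.

### 2.4 Optimal intervals and bands

Let $m_0=N_0$, $m_{j+1}=\rho m_j+1$ and $B_j=\{m_j,\dots,\rho m_j\}$. Define

$$\hat k=\min\Big\{m_j:\sum_{i\in B_j}X_i^2\le|B_j|/n\Big\},\qquad\hat N=\big\lceil\hat k^{1+1/(2\lambda)}\big\rceil.$$

This rule has an empirical Bayes reading. If the $\kappa_i\theta_i$ in one block receive independent centred normal priors with a common variance, then $\hat k$ marks the first block whose marginal likelihood is maximized at variance zero. Put

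$$\hat I_n(D)=\Big[\sum_{i<\hat N}\frac{l_iX_i}{\kappa_i}\pm D\,n^{-1/2}\hat N^d\Big].$$

**Theorem 3.** *For every $\gamma\in(0,1)$ there is a constant $D$, and for every $\varepsilon>0$ a further constant $C_1$, such that for all $n$ and all $\theta\in\Theta_{pt}(L_0)$,*

$$P_\theta\big(L\theta\in\hat I_n(D)\big)\ge1-\gamma,\qquad P_\theta\big(|\hat I_n(D)|\le C_1\Gamma_n(\theta)\big)\ge1-\varepsilon.$$

Thus one interval attains the bound of Theorem 1 at all parameters at once. It uses the value of $L_0$, and this cannot be avoided, because the exponent of $k_n(\theta)$ in $\Gamma_n(\theta)$ is strictly increasing in $L_0$.

Returning to the priors $\Pi_\alpha$, consider the hyper-parameters

$$\tilde\alpha_n=\hat\alpha_n-\frac12\cdot\frac{1+2\hat\alpha_n+2p}{1+2b+2p},\qquad\alpha_n^*=\min\Big\{\hat\alpha_n,\ \frac{\log n}{2\log\hat N}-p\Big\}-\frac12.$$

**Theorem 4.** *For every $\gamma\in(0,1)$ there is a constant $D$ such that, for both $\alpha_n=\tilde\alpha_n$ and $\alpha_n=\alpha_n^*$ and every $B<\infty$,*

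$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_{pt}(L_0),\ \|\theta\|\le B}P_\theta\big(L\theta\in\hat C_n(\alpha_n,D)\big)\ge1-\gamma.$$

*For every $\beta\in[b,A]$ and $M>0$, uniformly over $\Theta_{pt}(L_0)\cap\Theta^\beta(M)$,*

$$s_n(\tilde\alpha_n)=O_P\big(\mathcal R_n(\beta,1)\big),\qquad s_n(\alpha_n^*)=O_P\big(\mathcal R_n(\beta,1/2)\big).$$

So $\tilde\alpha_n$ attains the bound of Theorem 2. At self-similar parameters of regularity $\beta\in(b,A]$, the choice $\alpha_n^*$ attains the bound of Theorem 1. The gap between the two bounds is therefore caused by the likelihood estimator and not by the priors.

For bands, take $q=-1/2$ and $b>1/2$. Put

$$\bar\Gamma_n(\theta)=\Gamma_n(\theta)\,(\log k_n(\theta))^{(b-1/2)/\lambda},\qquad\bar N=\big\lceil\hat k^{1+1/(2\lambda)}(\log\hat k)^{-1/\lambda}\big\rceil.$$

A band $(\hat C(t))_{t\in[0,1]}$ has *level* $1-\gamma$ if $P_\theta(\theta(t)\in\hat C(t)\text{ for all }t)\ge1-\gamma$ for every $\theta\in\Theta_{pt}(L_0)$. Its *width* is $\sup_t|\hat C(t)|$.

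**Theorem 5.** *(i) For every $\gamma\in(0,1)$ there is a constant $D$ such that the band*

$$\sum_{i<\bar N}\frac{X_i}{\kappa_i}\varphi_i(t)\pm D\sqrt{\bar N^{1+2p}\log\bar N/n}$$

*has level $1-\gamma$ for all $n$. Its width is $O_P(\bar\Gamma_n(\theta))$, uniformly over $\Theta_{pt}(L_0)$.*

*(ii) Let $1\le L_1<L_0$ and $\varepsilon>0$. There are $c,k_0>0$ such that, if $\theta\in\Theta_{pt}(L_1)$ and $k_n(\theta)\ge k_0$, every band of level $1-\gamma$ has width at least $c\,\bar\Gamma_n(\theta)$ with $P_\theta$-probability at least $1-2\gamma-\varepsilon$.*

Corollary 1 of [16] asserts simultaneous coverage under self-similarity with no logarithmic factor in the width. The remark in Section 8 shows that such a factor is needed there too. Our proofs use no result of [16].

## 3 An example

Consider a point evaluation in the direct problem, with $\rho=2$ and $L_0=4/3$. Then $b=1$, $\tilde\alpha_n=(4\hat\alpha_n-1)/6$ and $\hat N=\lceil\hat k^{5/4}\rceil$. At self-similar parameters in $\Theta_{pt}(L_1)$ with $L_1<4/3$, and for $A>3$, the rates are as follows.

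| $\beta$ | Minimax estimation | Shortest honest interval | Best monotone correction of $\hat\alpha_n$ |
|---|---|---|---|
| 2 | $n^{-3/8}$ | $n^{-13/36}$ | $n^{-7/20}$ |
| 3 | $n^{-5/12}$ | $n^{-21/52}$ | $n^{-11/28}$ |

An interval that uses only the guaranteed regularity $b=1$ has length of order $n^{-1/4}$. Theorems 1, 3 and 5 also apply outside the polynomial scale. At $\theta_i=\exp(-i)$, the optimal length is of order $n^{-1/2}(\log n)^{5/8}$, and the optimal band is wider by a factor $(\log\log n)^{1/4}$.

## 4 Proof of Theorem 1

We begin with notation used in all the proofs. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $C,p,q,R,j_0,L_0,N_0,\rho,A_0,A$. Put

$$u_i=\sqrt n\,\kappa_i\theta_i,\qquad U(m)=nm^{-2p}T_\theta(m),\qquad E_m=\sum_{m\le i<2m}u_i^2.$$

The $j$th iterate of $m\mapsto\rho m+1$ is at most $2\rho^jm$. Hence (1) gives $T_\theta(m')\le(2\rho m/m')^{2b}T_\theta(m)$ for $m'\ge m\ge N_0$. For such $m$ and $m'$ we obtain

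$$U(m')\lesssim(m/m')^\lambda U(m),\qquad\sum_{i\ge m}u_i^2\lesssim U(m)\lesssim\sum_{i=m}^{\rho m}u_i^2.\tag{4}$$

By (3) and the Cauchy–Schwarz inequality, for every $m\ge1$,

$$\sum_{m\le i<2m}|l_i\theta_i|\lesssim n^{-1/2}m^dE_m^{1/2}.\tag{5}$$

*Adding a hidden tail.* Let $k=k_n(\theta)\ge k_0>\max(N_0,j_0)$. For a small $\delta\in(0,1)$ define

$$\eta_i=(\delta k^{\lambda+1/2}/n)^{1/2}e_i\,1\{i\ge k\},\qquad a_i=(\theta_i^2+\eta_i^2)^{1/2}.$$

For $N\ge k$, both $\theta$ and $\eta$ satisfy the inequality in (1), and therefore so does $a$. By the minimality of $k$,

$$\|\eta\|^2\le\delta k^{1/2+2p}/n\le2^{1/2+2p}\delta\,T_\theta(k-1).$$

For $N_0\le N<k$ it follows that

$$T_a(N)\le(1+2^{1/2+2p}\delta)T_\theta(N)\le(1+2^{1/2+2p}\delta)L_1\sum_{i=N}^{\rho N}a_i^2.$$

Thus, for small $\delta$, every sequence $(\pm a_i)$ lies in $\Theta_{pt}(L_0)$ and has norm at most $2\|\theta\|$.

*Moving the functional.* Take an integer $N\ge k$, and put $\Lambda=k^{\lambda+1/2}/N^\lambda$ and $I=\{N,\dots,2N-1\}$. On $I$ we have $\eta_i^2\asymp\delta\Lambda N^{2p-1}/n$. Since $U(k)\le\sqrt k$, (4) gives $\sum_{i\in I}\theta_i^2\lesssim\Lambda N^{2p}/n$. Therefore the set $G=\{i\in I:|\theta_i|\le W\eta_i\}$ satisfies $|I\setminus G|\lesssim N/(\delta W^2)$. By (3), we can choose $W=W(\delta)$ so that $\sum_{i\in G}l_i^2\ge R^{-2}N^{-2q}/2$. Define

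$$\mu_i=\tau(\Lambda/n)^{1/2}N^{p+q}\,l_i\,1\{i\in G\}.$$

For all sufficiently small $\tau>0$, depending on $\delta$, we have $|\mu_i|\le\eta_i/(2W+1)$. Moreover,

$$L\mu\gtrsim\tau(\Lambda/n)^{1/2}N^d,\qquad\sum_in\kappa_i^2\mu_i^2\lesssim\tau^2\Lambda.\tag{6}$$

Let $\vartheta=\theta+x\mu$ with $0\le x\le1$. Then $|\vartheta_i^2-\theta_i^2|\le2|\theta_i\mu_i|+\mu_i^2\le\eta_i^2$, so

$$0\le a_i^2-\vartheta_i^2\le2\eta_i^2.$$

Choose independent variables $\xi_i\in\{-a_i,a_i\}$ with means $\vartheta_i$, and let $Q_\vartheta$ be the corresponding mixture of the laws $P_\xi$. Every realization of $\xi$ belongs to the set in the infimum of the theorem.

We have $\max_in\kappa_i^2\eta_i^2\lesssim\delta k^{-1/2}$ and $\sum_{i\ge k}n\kappa_i^2a_i^2\lesssim k^{1/2}$. Lemma 1 in the Appendix therefore bounds the total variation distance:

$$\mathrm{TV}(Q_\vartheta,P_\vartheta)\lesssim\sqrt\delta.\tag{7}$$

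The variable $L\xi$ has mean $L\vartheta$, and

$$\operatorname{Var}(L\xi)\le2\sum_il_i^2\eta_i^2\lesssim k^{2d-1/2}/n.\tag{8}$$

*Conclusion.* Take $N=\lceil k^{1+1/(2\lambda)}\rceil$. Then $\Lambda\asymp1$ and $\Delta:=L\mu\gtrsim\tau\Gamma_n(\theta)$. Fix an integer $J\ge2/\varepsilon$. For $1\le j\le J$, let $\vartheta^j=\theta+(j/J)\mu$, and let $\Omega_j$ be the event that $L\vartheta^j$ is within distance $\Delta/(4J)$ of $\hat C$.

Denote the infimum in the theorem by $\pi_*$. By (8) and Chebyshev's inequality,

$$Q_{\vartheta^j}(\Omega_j)\ge\pi_*-O(J^2\tau^{-2}k^{-1/2}).$$

By (6) and (7), $\mathrm{TV}(Q_{\vartheta^j},P_\theta)\lesssim\sqrt\delta+\tau$. Choosing first $\delta$ small, then $\tau$ small, and then $k_0$ large, we obtain $P_\theta(\Omega_j)\ge\pi_*-\varepsilon/2$ for all $j$.

If $|\hat C|<\Delta/(2J)$, at most one of the events $\Omega_j$ occurs. Hence

$$\pi_*-\frac\varepsilon2\le\frac1J\sum_jP_\theta(\Omega_j)\le\frac1J+P_\theta\Big(|\hat C|\ge\frac{\Delta}{2J}\Big).\qquad\square$$

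## 5 Proof of Theorem 2

From now on, write

$$r(\alpha)=1+2\alpha+2p,\qquad\nu(\alpha)=n^{1/r(\alpha)},$$

so that $w_i(\alpha)\asymp(\nu(\alpha)/i)^{r(\alpha)}$. Define also

$$f_i(\alpha)=\frac{w_i\log i}{(1+w_i)^2},\qquad h(\alpha)=\frac{1}{\nu(\alpha)\log n}\sum_if_i(\alpha)u_i^2.$$

For the self-similar $\theta$ in the theorem, $U(m)$ is at least a multiple of $nm^{-2\beta-2p}$. By parts (i) and (ii) of Lemma 3, $\nu(\hat\alpha_n)$ is at least a multiple of $\nu(\beta)$ with probability tending to one. So there is a constant $K$ such that $P_\theta(\hat\alpha_n\le\beta_n)\to1$, where $\beta_n=\beta+K/\log n$. Since $\psi_n$ is non-increasing, it suffices to bound $\psi_n(\beta_n)$ from below. Constants may now depend on $K$.

Put $\nu=\nu(\beta_n)\asymp\nu(\beta)$ and consider the parameter $a=\delta\nu^{b-\beta_n}e$. It belongs to $\Theta_{pt}(L_0)$, its norm tends to zero, and

$$T_a(m)\le\delta^2\nu^{2b-2\beta_n}m^{-2b}.$$

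Lemma 3(iv), applied with regularity $b$, gives $h(\beta_n)\lesssim\delta^2$ for this parameter. For small $\delta$, parts (i) and (iii) then give $P_a(\hat\alpha_n\ge\beta_n)\to1$.

Let $N=\lceil\nu^{1+1/\lambda}\rceil$ and $I=\{N,\dots,2N-1\}$. On $I$ we have $n\kappa_i^2a_i^2\asymp\delta^2/N$. Changing any signs of $a$ within $I$ thus changes $P_a$ by $O(\delta)$ in total variation. By (3), $\sum_{i\in I}|l_i|\asymp N^{1/2-q}$, so

$$\Delta:=\sum_{i\in I}|l_i|a_i\asymp\delta n^{-1/2}N^d\asymp\delta\,\mathcal R_n(\beta,1),$$

and each summand is $O(\Delta/N)$.

Changing these signs one at a time, we can move the functional through a range of length $2\Delta$ in steps of size $O(\Delta/N)$. For fixed $J$ and large $n$, this yields $J$ sign patterns whose functional values are at least $\Delta/J$ apart. All of them lie in $\Theta_{pt}(L_0)$ and have norm at most one.

Suppose that $\psi_n(\beta_n)<\Delta/J$. On the event $\{\hat\alpha_n\ge\beta_n\}$, the interval contains at most one of the $J$ values. The average of the $J$ coverage probabilities is then at most $1/J+O(\delta)+o(1)$. For large $J$ and small $\delta$, this contradicts the hypothesis once $n$ is large. Hence $\psi_n(\beta_n)\ge\Delta/J$ eventually. $\square$

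## 6 Proof of Theorem 3

Apply Lemma 2 with $\varepsilon=\gamma/2$, and let constants depend on its $K$. On the event in that lemma, $E_m\lesssim(\hat N/m)^\lambda$ for $m\ge\hat N$. By (5) and $d<\lambda/2$,

$$\sum_{i\ge\hat N}|l_i\theta_i|\lesssim n^{-1/2}\hat N^d\sum_{j\ge0}2^{j(d-\lambda/2)}\lesssim n^{-1/2}\hat N^d.\tag{9}$$

On the same event, $\hat N$ belongs to a deterministic set of bounded cardinality, because the $m_j$ grow geometrically. For each $N$ in this set, the stochastic error $n^{-1/2}\sum_{i<N}l_iZ_i/\kappa_i$ has standard deviation $O(n^{-1/2}N^d)$. Chebyshev's inequality and a union bound give the coverage for large $D$.

The assertion about the length follows from the bound $\hat k\le Kk_n(\theta)$ in Lemma 2, applied with the given $\varepsilon$. $\square$

## 7 Proof of Theorem 4

We work on the intersection of the event in Lemma 2, with $\varepsilon=\gamma/2$, and the event in Lemma 3(i). Constants may depend on $\gamma$. The bound $B$ affects only $o(1)$ terms and how large $n$ must be. Write

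$$\hat r=r(\hat\alpha_n),\qquad\hat\nu=\nu(\hat\alpha_n),\qquad r=r(\alpha_n),\qquad N=\nu(\alpha_n).$$

Then $N^r=\hat\nu^{\hat r}=n$. For $\alpha_n=\tilde\alpha_n$ we have $r=\hat r\lambda/(1+\lambda)$ and $N^\lambda=\hat\nu^{1+\lambda}$. For $\alpha_n=\alpha_n^*$ we have $r=\min(\hat r-1,\log n/\log\hat N)$ and $N\ge\hat N$.

*The range of the hyper-parameter.* The polished tail condition gives $T_\theta(m)\lesssim B^2m^{-2b}$ for all $m$. Parts (iii) and (iv) of Lemma 3 then imply $\hat r\ge1+\lambda-o(1)$. Lemma 2 implies $\log n/\log\hat N\ge\lambda-o(1)$. For both choices of $\alpha_n$ and large $n$, it follows that

$$r_0:=\max(\lambda-d/2,\ \lambda/2+d)\le r\le\hat r-3/4.\tag{10}$$

In particular, $N\ge\hat\nu\ge\nu(A)$. Since $r_0>2d$, condition (3) gives

$$s_n(\alpha)\asymp n^{-1/2}\nu(\alpha)^d\qquad\text{uniformly for }r_0\le r(\alpha)\le r(A).\tag{11}$$

*The bias.* The bias is at most $\sum_i|l_i\theta_i|/(1+w_i(\alpha_n))$. By (5) and (11), its ratio to $s_n(\alpha_n)$ is bounded by a multiple of

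$$\sum_{m=1,2,4,\dots}E_m^{1/2}(m/N)^d\min\{1,(m/N)^r\}.\tag{12}$$

We show that this sum is bounded. The term $m=1$ is $O(Bn^{-1/2})$.

For $2\le m\le\hat\nu$, Lemma 3(ii) bounds the $m$th term by a multiple of

$$(\log n)^{1/2}\,\hat\nu^{1/2}(\hat\nu/m)^{\hat r/2}(m/N)^{r+d}.$$

As a function of $m$ this is a power, so on $[1,\hat\nu]$ it is largest at an endpoint. Apart from the logarithm, its value at $m=1$ is at most $N^{-d}$. Its value at $m=\hat\nu$ is at most $\hat\nu^{1/2+r-\hat r}\le\hat\nu^{-1/4}$. There are $O(\log n)$ such terms, so together they contribute $o(1)$.

For $m>\hat\nu$, Lemma 3(ii) and (4) give

$$E_m\lesssim\hat\nu(\hat\nu/m)^\lambda.\tag{13}$$

Terms that satisfy $E_m\lesssim(N/m)^\lambda$ contribute at most a multiple of

$$\sum_{m=1,2,4,\dots}(N/m)^{\lambda/2-d}\min\{1,(m/N)^r\}\lesssim1,$$

because $0<\lambda/2-d<r_0$. For $\tilde\alpha_n$, this covers all $m>\hat\nu$ by (13). For $\alpha_n^*$, it covers all $m\ge\hat k$ by Lemma 2.

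It remains to treat $\hat\nu<m<\hat k$ for $\alpha_n^*$. Here $E_m\lesssim m$ by (13), and $N\ge m^{1+1/(2\lambda)}$. By (10), the $m$th term is at most a multiple of

$$m^{1/2-(r+d)/(2\lambda)}\le m^{-d/(4\lambda)},$$

which is summable over dyadic $m$. Thus (12) is bounded.

*The stochastic term.* Put

$$V(\alpha)=n^{-1/2}\sum_i\frac{w_i}{1+w_i}\frac{l_iZ_i}{\kappa_i},\qquad V'(\alpha)=-2n^{-1/2}\sum_if_i(\alpha)\frac{l_iZ_i}{\kappa_i}.$$

In the range of (11), $\mathrm EV(\alpha)^2\le s_n^2(\alpha)$ and $\mathrm EV'(\alpha)^2\lesssim s_n^2(\alpha)\log^2n$. The series for $V$ has independent centred terms, so it converges almost surely in the Sobolev space $H^1$ of that range. Hence $V$ is absolutely continuous there, with derivative $V'$.

By Lemma 2 and Lemma 3(iii), $\hat N$, $\hat\nu$ and $\nu(\hat\alpha_n-1/2)$ each lie within a constant factor of a deterministic value. The same holds for $N$. So $\alpha_n$ belongs to a deterministic interval $[\alpha_-,\alpha_+]$ of length $O(1/\log n)$ within the range of (11). We have

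$$\mathrm E\sup_{[\alpha_-,\alpha_+]}|V|\le\mathrm E|V(\alpha_-)|+\int_{\alpha_-}^{\alpha_+}\mathrm E|V'(\alpha)|\,d\alpha\lesssim\inf_{[\alpha_-,\alpha_+]}s_n.$$

Markov's inequality and the bound on the bias prove the coverage assertion.

*The size.* On $\Theta^\beta(M)$, the norm is bounded and $T_\theta(m)\lesssim Mm^{-2\beta}$. Lemma 3 gives $\hat\alpha_n\ge\beta-O(1/\log n)$ with probability tending to one. By (11) and Lemma 2,

$$s_n(\tilde\alpha_n)=O_P\big(n^{-1/2}\nu(\beta)^{d(1+1/\lambda)}\big),\qquad s_n(\alpha_n^*)=O_P\big(\mathcal R_n(\beta,0)\vee\Gamma_n(\theta)\big).$$

The first rate equals $\mathcal R_n(\beta,1)$, and the second is $O(\mathcal R_n(\beta,1/2))$. $\square$

## 8 Proof of Theorem 5

For $k\ge2$, let $N=\lceil k^{1+1/(2\lambda)}(\log k)^{-1/\lambda}\rceil$. Since $\log k\le\sqrt k$, we have $N\ge k$. Also $\Lambda=k^{\lambda+1/2}/N^\lambda\asymp\log N$. If $k\asymp k_n(\theta)$, then

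$$N^d\sqrt{\log N/n}\asymp\bar\Gamma_n(\theta),\qquad d=p+1/2.$$

(i) We follow Section 6. Lemma 2 now gives $E_m\lesssim(\bar N/m)^\lambda\log\bar N$ for $m\ge\bar N$. As in (9), the bias is $O(\bar N^d\sqrt{\log\bar N/n})$, uniformly in $t$.

For deterministic $N$, the stochastic error is a Gaussian trigonometric polynomial of degree at most $N/2$, with pointwise variance $O(N^{2d}/n)$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on the grid

$$\mathcal T=\{j/(4N):0\le j<4N\}.$$

Its expected supremum norm is therefore $O(N^d\sqrt{\log N/n})$. A union bound over the boundedly many values of $\bar N$ proves the coverage. The width follows from Lemma 2.

(ii) Use the construction of Section 4 with $k=k_n(\theta)$ and the present $N$. For $t\in\mathcal T$, let $\mu^t$ be the perturbation for $l_i=\varphi_i(t)$. The set $G$ does not depend on $t$. By (6), $\mu^t(t)\ge\Delta$ for some $\Delta\asymp\tau\bar\Gamma_n(\theta)$.

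Let $\bar P$ be the average of the laws $P_{\theta+\mu^t}$. For $t,t'$ independent and uniform on $\mathcal T$,

$$\chi^2(\bar P,P_\theta)=\mathrm E\exp(S)-1,\qquad S=\sum_{i\in G}y_i\varphi_i(t)\varphi_i(t'),$$

where $y_i=\tau^2\Lambda N^{2p-1}\kappa_i^2\lesssim\tau^2(\log N)/N$. The functions $\varphi_i$, $N\le i<2N$, are centred and orthonormal under the uniform law on $\mathcal T$. Thus $\mathrm ES=0$ and $\mathrm ES^2\lesssim(\log N)^2/N$. For small $\tau$ we also have $|S|\le\frac12\log N$. Consequently,

$$\chi^2(\bar P,P_\theta)\le\tfrac12\sqrt N\,\mathrm ES^2\lesssim N^{-1/2}\log^2N.\tag{14}$$

Let $\Omega$ be the event that $\sup\hat C(t)\ge\theta(t)+\Delta/2$ for some $t\in\mathcal T$. By the coverage of the band and (8),

$$Q_{\theta+\mu^t}(\Omega)\ge1-\gamma-O(\tau^{-2}k^{-1/2})\qquad\text{for every }t\in\mathcal T.$$

Average over $t$ and apply (7) and (14). For small $\delta$, small $\tau$ and large $k_0$, this gives $P_\theta(\Omega)\ge1-\gamma-\varepsilon$. If $\Omega$ occurs and the band covers $\theta$, its width is at least $\Delta/2$. $\square$

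**Remark.** The same calculation applies to the self-similar class of [16], provided its constant $c_0$ is small enough. Take

$$\theta_i=\tfrac12\sqrt M\,i^{-1/2-\beta},\qquad\mu_i^t=\tau N^{-1/2-\beta}\varphi_i(t)1\{N\le i<2N\},\qquad N\asymp(n/\log n)^{1/(2\beta+2p)}.$$

For small $\tau$, all the sequences $\theta+\mu^t$ belong to that class, and (14) holds. An honest band therefore has width at least a multiple of $(\log n/n)^{(\beta-1/2)/(2\beta+2p)}$ at $\theta$.

## 9 Appendix

**Lemma 1.** *Let $a\in\ell_2$ and $|\vartheta_i|\le a_i$. Let $Q_\vartheta$ be the mixture of $P_\xi$ over independent $\xi_i\in\{-a_i,a_i\}$ with means $\vartheta_i$. Then*

$$\mathrm{TV}(Q_\vartheta,P_\vartheta)^2\le28\sum_in^2\kappa_i^4a_i^2(a_i^2-\vartheta_i^2).$$

*Proof.* Both laws are products. The squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ dominates $\mathrm{TV}^2$ and is subadditive over products. It therefore suffices to treat one coordinate.

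Put $x=\sqrt n\,\kappa_ia_i$ and $Y=\sqrt n\,\kappa_i(\xi_i-\vartheta_i)$. Then $\mathrm EY=0$, $|Y|\le2x$, and $v:=\mathrm EY^2=n\kappa_i^2(a_i^2-\vartheta_i^2)\le x^2$. We compare the mixture of $N(Y,1)$ with $N(0,1)$.

If $x\ge1$, convexity gives $H^2\le2\,\mathrm E(1-\exp(-Y^2/8))\le v/4\le vx^2$. If $x<1$, let $Y'$ be an independent copy of $Y$. Then

$$H^2\le\chi^2=\mathrm E\exp(YY')-1\le\tfrac12\exp(4)\,v^2\le28vx^2.\qquad\square$$

**Lemma 2.** *For every $\varepsilon>0$ there is a constant $K$ such that, for all $n$ and $\theta\in\Theta_{pt}(L_0)$, with probability at least $1-\varepsilon$,*

$$k_n(\theta)/K\le\hat k\le Kk_n(\theta),\qquad U(m)\le K\hat k^{\lambda+1/2}m^{-\lambda}\quad\text{for all }m\ge\hat k.$$

*Proof.* Put $z(m)=U(m)/\sqrt m$ and $k=k_n(\theta)$. The function $z$ is non-increasing and $z(k)\le1$. By (4),

$$z(m')\lesssim(m/m')^{\lambda+1/2}z(m)\qquad(m'\ge m\ge N_0).\tag{15}$$

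The variables $S_j=n\sum_{i\in B_j}X_i^2$ are independent and noncentral chi-square, with $|B_j|\asymp m_j$ degrees of freedom. By (4), their noncentralities satisfy $y_j\asymp z(m_j)\sqrt{m_j}$.

Suppose that $m_j\ge k$. Then $y_j\le c\sqrt{|B_j|}$ for a constant $c$. The probability $P(\chi_m^2(y)\le m)$ decreases in $y$. At $y=c\sqrt m$ it is positive for each $m$, and it tends to $\Phi(-c/\sqrt2)>0$ by the central limit theorem. So $P(S_j\le|B_j|)$ is bounded away from zero. By independence, $\hat k$ is finite almost surely, and $P(\hat k>Kk)\le\varepsilon/2$ for large $K$.

Suppose instead that $z(m_j)>K_1\ge1$. Chebyshev's inequality gives

$$P(S_j\le|B_j|)\le(2|B_j|+4y_j)/y_j^2\lesssim1/z(m_j).$$

By (15), the sum of these bounds over all such $j$ is $O(1/K_1)$. For large $K_1$, we thus have $z(\hat k)\le K_1$ with probability at least $1-\varepsilon/2$. On this event, (4) gives the bound on $U(m)$. If moreover $\hat k<k$, then

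$$1<z(k-1)\lesssim K_1\big(\hat k/(k-1)\big)^{\lambda+1/2},$$

which gives the lower bound on $\hat k$. $\square$

The last lemma uses the functions $r$, $\nu$, $f_i$ and $h$ of Section 5.

**Lemma 3.** *There are constants $0<c_1<c_2$ and $c_3$ such that, for large $n$ and $\theta\in\Theta_{pt}(L_0)$, the set*

$$\mathcal A_n=\{\alpha\in[A_0,A]:h(\alpha)\le c_2,\text{ and }h(\alpha)\ge c_1\text{ if }\alpha<A\}$$

*has the following properties.*

*(i) For each $B$, $P_\theta(\hat\alpha_n\in\mathcal A_n)\to1$ uniformly over $\|\theta\|\le B$.*

*(ii) If $\alpha\in\mathcal A_n$ and $\nu=\nu(\alpha)$, then $U(\lceil\nu\rceil)\lesssim\nu$, and $E_m\lesssim\nu(\nu/m)^{r(\alpha)}\log n$ for $2\le m\le\nu$.*

*(iii) If $\alpha\in\mathcal A_n$ and $\alpha'\in[A_0,A]$, then $\nu(\alpha)\le\max\{1,c_3h(\alpha')\}\,\nu(\alpha')$. In particular, $\mathcal A_n$ has diameter $O(1/\log n)$.*

*(iv) If $b\le\beta\le\alpha\le A$ and $T_\theta(m)\le M'm^{-2\beta}$ for all $m$, then $h(\alpha)\lesssim M'\nu(\alpha)^{2\alpha-2\beta}$.*

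*Proof.* We first prove (ii)–(iv) for arbitrary fixed $c_1,c_2$. Uniformly on $[A_0,A]$, with $\nu=\nu(\alpha)$ and $r=r(\alpha)$,

$$f_i(\alpha)\asymp(\log i)\min\{(i/\nu)^r,(\nu/i)^r\},\qquad\log\nu\asymp\log n.\tag{16}$$

For (ii), use $\sum_if_iu_i^2\le c_2\nu\log n$. Keeping only the terms $\lceil\nu\rceil\le i\le\rho\lceil\nu\rceil$ and applying (4) gives the first bound. Keeping only the terms $m\le i<2m$ gives the second.

For (iv), split the sum defining $h$ into dyadic blocks and use $E_m\lesssim nM'm^{-2\beta-2p}$. Since $r\ge1+2\beta+2p$, the resulting bounds decrease geometrically away from $m\asymp\nu$. Hence $h(\alpha)\lesssim M'n\nu^{-1-2\beta-2p}=M'\nu^{2\alpha-2\beta}$.

For (iii), we show that

$$\nu(\alpha)h(\alpha)\lesssim\nu(\alpha')h(\alpha')\qquad(A_0\le\alpha<\alpha'\le A).\tag{17}$$

Let $m=\lceil\nu(\alpha')\rceil$. For $i<m$ we have $w_i(\alpha)\ge w_i(\alpha')\gtrsim1$, so $f_i(\alpha)\lesssim f_i(\alpha')$. For the remaining terms, (16) and (4) give

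$$\sum_{i\ge m}f_i(\alpha)u_i^2\lesssim(\log n)\sum_{i=m}^{\rho m}u_i^2\lesssim\sum_if_i(\alpha')u_i^2.$$

This proves (17). If $\alpha\in\mathcal A_n$ and $\alpha<\alpha'$, then $h(\alpha)\ge c_1$, and the inequality in (iii) follows. It is trivial for $\alpha\ge\alpha'$. Taking $\alpha'\in\mathcal A_n$ gives the bound on the diameter.

It remains to choose $c_1,c_2$ and prove (i). Termwise differentiation gives

$$\ell_n'(\alpha)=\sum_if_i(\alpha)\big(w_i+1-(u_i+Z_i)^2\big).$$

By (16) and $r\ge1+2A_0$, we have $\sum_if_iw_i\asymp\nu\log n$ and $\sum_if_i\lesssim\nu\log n$. Put

$$F(\alpha)=\frac1{\nu\log n}\sum_if_i(\alpha)(Z_i^2-1).$$

Since $|f_i'|\le2f_i\log i$ and $|(\log\nu)'|\le2\log n$, we have $\mathrm EF^2\lesssim1/\nu$ and $\mathrm E(F')^2\lesssim(\log n)^2/\nu$. Therefore

$$\mathrm E\sup_{[A_0,A]}|F|\le\mathrm E|F(A_0)|+\int_{A_0}^A\mathrm E|F'|\lesssim\frac{\log n}{\sqrt{\nu(A)}}\to0.$$

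The event that $\sup|F|$ is below a small constant does not depend on $\theta$, and its probability tends to one. On it, $\sum_if_iZ_i^2\lesssim\nu\log n$. By the Cauchy–Schwarz inequality, $|\sum_if_iu_iZ_i|\lesssim\sqrt h\,\nu\log n$. So there are constants $c',c''>0$ such that, throughout $[A_0,A]$,

$$c'-h-c''\sqrt h\le\frac{\ell_n'}{\nu\log n}\le c''-h+c''\sqrt h.$$

We can thus choose $c_1,c_2$ so that $\ell_n'>0$ wherever $h<c_1$, and $\ell_n'<0$ wherever $h>c_2$.

Finally, $T_\theta(m)\lesssim B^2m^{-2b}$. By (iv) and (17), $h(A_0)\lesssim B^2\nu(b)/\nu(A_0)\to0$. Hence $\hat\alpha_n>A_0$ on the event above for large $n$. It follows that $\ell_n'(\hat\alpha_n)\ge0$, with equality unless $\hat\alpha_n=A$. This shows that $\hat\alpha_n\in\mathcal A_n$. $\square$
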